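\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Cnn}{\C^{n\times n}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_B}
\newcommand{\Ep}{E_+^{\nu_1,\nu_2}}
\newcommand{\Es}{E^{\nu_1,\nu_2}}
\newcommand{\hMB}{\widehat M^{-1}B}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the optimality theorem for transfer operators in nonsymmetric two-grid methods}
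\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonsingular linear system and a norm induced by a Hermitian positive definite matrix $B$, Nabben and Rooch determined transfer operators that minimize the norm of the two-grid error operator. Their theorem covers one pre-smoothing step, one $B$-adjoint post-smoothing step, or both. Its proof inverts the iteration matrix of the smoother and applies a min-max principle to a generalized Rayleigh quotient.

We give a short, self-contained proof that uses only the spectral theorem and the fact that $n_c$ homogeneous linear equations in $n_c+1$ unknowns have a nonzero solution. Here $n_c$ is the number of coarse variables. The iteration matrix of the smoother may be singular. The same lemma proves their companion theorem for $B$-normal smoothers. It also shows that for arbitrary pre- and post-smoothing the smallest error norm, with oblique coarse-grid corrections allowed, is the $(n_c+1)$st singular value, in the $B$-inner product, of the product of the smoothing steps.
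\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Ax=b$ be a linear system whose matrix is nonsingular but need not be Hermitian or definite. A basic question in algebraic multigrid (AMG) is which interpolation and restriction give the best two-grid method once the smoother $M^{-1}$ and the number $n_c$ of coarse variables are fixed. For Hermitian positive definite (HPD) $A$ and the energy norm, the answer is given by eigenvectors associated with the symmetrized smoother \cite{XuZik,BraEtAl}. For nonsymmetric positive definite $A$ and HPD $M$, the $M$-norm is treated in \cite{Xu}. For diagonalizable $M^{-1}A$, transfer operators built from left and right eigenvectors were proposed in \cite{AliEtAl}, and in \cite{KrzEtAl} they were shown to be optimal in a class of norms defined by the eigenvectors.

Nabben and Rooch \cite{NabRoo} answered the question in the norm of an arbitrary HPD matrix $B$. Their main result \cite[Theorems~4.1 and~4.4]{NabRoo} concerns $\nu_1$ pre-smoothing steps with $S=I-M^{-1}A$ and $\nu_2$ post-smoothing steps with the $B$-adjoint $S^+$, where $(\nu_1,\nu_2)\in\{(1,0),(0,1),(1,1)\}$. If $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $I-SS^+$, then the smallest squared $B$-norm of the error operator is $(1-\mu_{n_c+1})^{\nu_1+\nu_2}$ (this corrects a misprinted exponent, see Remark~\ref{rem:exponent}). It is attained by the $B$-orthogonal coarse-grid correction onto the first $n_c$ eigenvectors. They assume $\norm{S}_B<1$ and, for optimality, that $S$ is nonsingular. They attribute the case $(1,0)$ to earlier work (reference~2 in \cite{NabRoo}). For $B$-normal $M^{-1}A$ they also extend the results of \cite{KrzEtAl}, in which $S$ is used on both sides \cite[Theorems~4.8 and~4.10]{NabRoo}. Their theory is developed further in \cite{NabRooB}.

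The optimality proofs in \cite{BraEtAl,KrzEtAl,NabRoo} go through min-max principles. In \cite{NabRoo}, a substitution with $S^{-1}$ bounds the error norm from below by a generalized Rayleigh quotient, to which the generalized Courant--Fischer--Weyl theorem is applied. A separate argument, based on characterizations of $B$-orthogonal projections and a simultaneous diagonalization, evaluates the norm for the proposed operators.

We replace both arguments by Lemma~\ref{lem:key}, whose proof takes a few lines. The point is to work with the singular vectors of the \emph{product} of all smoothing steps. Some nonzero combination of the first $n_c+1$ of them has zero restricted residual after pre-smoothing, and so the coarse-grid correction does nothing to it. The optimal correction removes the first $n_c$ of them and does nothing to the others. This proves the main result and its $B$-normal companion together. The matrix $S$ may be singular, and $\norm{S}_B<1$ is needed only to conclude that the minimum is below one. The lemma also gives the minimum for any number of smoothing steps without $B$-normality, provided that oblique corrections are allowed.

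The ingredients are classical. The dimension count is the one behind the Courant--Fischer theorem and the Eckart--Young--Mirsky theorem on low-rank approximation \cite{EckYou,Mir}. The lower bound in Lemma~\ref{lem:key} is an instance of the latter theorem, although we prove it directly. Testing the error operator on vectors that the coarse grid does not see is already part of the proof in \cite{NabRoo}, which follows \cite{KrzEtAl}. With smoothing on one side only and orthogonal corrections, the problem is that of the Kolmogorov width of a matrix, see \cite{FloEtAl}, and singular vectors of the smoothing operator also appear in recent work on learned coarse spaces \cite[Appendix~A.2]{Trunk}. The oblique correction in Theorem~\ref{thm:general} is a relative of the Wedderburn rank reductions that produce best low-rank approximations \cite{Ked}. None of the cited results is used in our proofs.

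Section~\ref{sec:prelim} recalls singular vectors in the $B$-inner product. Section~\ref{sec:amg} introduces the two-grid operators and proves the lemma. The optimality theorems follow in section~\ref{sec:opt}, which ends with a small example.

\section{Adjoints and $B$-singular values}\label{sec:prelim}

Throughout, $B\in\Cnn$ is HPD, $\ip{x}{y}=y^HBx$, and $\norm{\cdot}_B$ denotes the corresponding vector and operator norms. Range and kernel are written $\calR(\cdot)$ and $\calN(\cdot)$. The $B$-adjoint $C^+=B^{-1}C^HB$ of $C\in\Cnn$ satisfies $\ip{Cx}{y}=\ip{x}{C^+y}$, and $C$ is called $B$-normal if $CC^+=C^+C$.

The one theorem we take for granted is the spectral theorem in the inner product space $(\C^n,\ip{\cdot}{\cdot})$: a $B$-normal matrix $C$ has a $B$-orthonormal basis of eigenvectors, and its eigenvalues are real if $C=C^+$. It applies to every matrix of the form $CC^+$ and gives the singular value decomposition in the usual way. We include the argument because one of the two bases will be prescribed.

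\begin{lemma}\label{lem:svd}
Let $C\in\Cnn$, and let $v_1,\dots,v_n$ be any $B$-orthonormal basis with $CC^+v_i=d_iv_i$ and $d_1\ge\dots\ge d_n$. Then $d_i\ge0$, and there is a $B$-orthonormal basis $u_1,\dots,u_n$ such that
\[
Cu_i=\sqrt{d_i}\,v_i\quad\text{and}\quad C^+v_i=\sqrt{d_i}\,u_i\qquad(i=1,\dots,n).
\]
\end{lemma}

\begin{proof}
We have $\ip{C^+v_i}{C^+v_j}=d_i\delta_{ij}$, so $d_i\ge0$. Put $u_i=C^+v_i/\sqrt{d_i}$ whenever $d_i>0$, and complete these vectors to a $B$-orthonormal basis. The second identity then holds for all $i$. The first follows from $\ip{Cu_i}{v_j}=\ip{u_i}{C^+v_j}=\sqrt{d_i}\,\delta_{ij}$.
\end{proof}

The numbers $\sigma_i(C):=\sqrt{d_i}$ are the $B$-singular values of $C$. The largest is $\norm{C}_B=\norm{C^+}_B$.

\section{$B$-singular values in nonsymmetric AMG}\label{sec:amg}

From now on $A,M\in\Cnn$ are nonsingular, $S=I-M^{-1}A$, and $1\le n_c<n$. The notation for the two-grid operators is that of \cite{NabRoo}.

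\subsection{The coarse-grid correction}

We call a pair of interpolation and restriction matrices $P,R\in\C^{n\times n_c}$ \emph{admissible} if $R^HAP$ is nonsingular. Its coarse-grid correction
\[
\Pi_A(P,R)=P(R^HAP)^{-1}R^HA
\]
is the identity on $\calR(P)$ and vanishes on $\calN(R^HA)$. If these two spaces are $B$-orthogonal to each other, the projection is called $B$-orthogonal and the pair is called compatible \cite{SouMan}.

\begin{definition}
The pair $(P,R)$ is \emph{adapted} to a basis $p_1,\dots,p_n$ of $\C^n$ if
\[
\calR(P)=\spn\{p_1,\dots,p_{n_c}\}\quad\text{and}\quad\calN(R^HA)=\spn\{p_{n_c+1},\dots,p_n\}.
\]
\end{definition}

An adapted pair is admissible, because $P$ has full rank and $\calR(P)\cap\calN(R^HA)=\{0\}$. Its coarse-grid correction is determined by the basis, and it is $B$-orthogonal if the basis is $B$-orthonormal. Every basis has an adapted pair: take $P=[p_1\ \cdots\ p_{n_c}]$, and let $R^H$ consist of the first $n_c$ rows of $[Ap_1\ \cdots\ Ap_n]^{-1}$.

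\subsection{The iteration matrices}

For integers $\nu_1,\nu_2\ge0$, the two error operators are
\[
\Ep(P,R)=(S^+)^{\nu_2}(I-\Pi_A(P,R))S^{\nu_1},\qquad
\Es(P,R)=S^{\nu_2}(I-\Pi_A(P,R))S^{\nu_1}.
\]
The following lemma applies to both.

\begin{lemma}\label{lem:key}
Let $X,Y\in\Cnn$, and let $x_1,\dots,x_n$ and $z_1,\dots,z_n$ be $B$-orthonormal bases with
\[
YXx_i=\tau_iz_i,\qquad \tau_i\in\C,\qquad\abs{\tau_1}\ge\dots\ge\abs{\tau_n}.
\]
For every admissible pair $(P,R)$, the matrix $E=Y(I-\Pi_A(P,R))X$ satisfies
\[
\norm{E}_B\ge\abs{\tau_{n_c+1}}.
\]
Equality holds if $(P,R)$ is adapted to a basis $p_1,\dots,p_n$ such that each $Xx_i$ is a multiple, possibly zero, of $p_i$.
\end{lemma}

\begin{proof}
The $n_c$ equations $R^HAXx=0$ have a nonzero solution of the form $x=\sum_{i=1}^{n_c+1}\alpha_ix_i$. For this vector $Ex=YXx$, and hence
\[
\norm{Ex}_B^2=\sum_{i=1}^{n_c+1}\abs{\alpha_i}^2\abs{\tau_i}^2\ge\abs{\tau_{n_c+1}}^2\norm{x}_B^2.
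\]
For an adapted pair as in the statement, $I-\Pi_A(P,R)$ annihilates $Xx_i$ if $i\le n_c$ and fixes it if $i>n_c$. Thus
\begin{equation}\label{eq:action}
Ex_i=0\quad(i\le n_c),\qquad Ex_i=\tau_iz_i\quad(i>n_c).
\end{equation}
Since both bases are $B$-orthonormal, $\norm{E}_B=\abs{\tau_{n_c+1}}$.
\end{proof}

\subsection{Smoothing and the symmetrized eigenvalue problem}

The main theorem of \cite{NabRoo} is phrased in terms of the symmetrized smoother
\[
\widehat M^{-1}:=M^{-1}AB^{-1}+B^{-1}A^HM^{-H}-M^{-1}AB^{-1}A^HM^{-H},
\]
which, despite the notation, need not be invertible here. Multiplying out gives $\hMB=I-SS^+$. By the spectral theorem there is a $B$-orthonormal basis $v_1,\dots,v_n$ with
\begin{equation}\label{eq:eig}
\hMB v_i=\mu_iv_i,\qquad\mu_1\le\dots\le\mu_n.
\end{equation}
For any such basis, Lemma~\ref{lem:svd} supplies a $B$-orthonormal basis $u_1,\dots,u_n$ with
\begin{equation}\label{eq:svd}
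Su_i=s_iv_i,\qquad S^+v_i=s_iu_i,\qquad s_i:=\sqrt{1-\mu_i},\qquad s_1\ge\dots\ge s_n\ge0.
\end{equation}

\section{Optimality of the transfer operators}\label{sec:opt}

We can now prove the main result. It contains \cite[Theorems~4.1 and~4.4]{NabRoo}.

\begin{theorem}\label{thm:main}
Let $v_1,\dots,v_n$ be any $B$-orthonormal basis satisfying \eqref{eq:eig}, and let $\hat P,\hat R\in\C^{n\times n_c}$ satisfy
\[
\calR(\hat P)=\spn\{v_1,\dots,v_{n_c}\}\quad\text{and}\quad\calN(\hat R^HA)=\spn\{v_{n_c+1},\dots,v_n\}.
\]
Then, for $(\nu_1,\nu_2)\in\{(1,0),(0,1),(1,1)\}$ and every admissible pair $(P,R)$,
\begin{equation}\label{eq:main}
\norm{\Ep(\hat P,\hat R)}_B^2=(1-\mu_{n_c+1})^{\nu_1+\nu_2}\le\norm{\Ep(P,R)}_B^2.
\end{equation}
This minimum is less than one if $\norm{S}_B<1$. Moreover, with $P_*=B^{-1}A^H\hat R$ and $R_*=A^{-H}B\hat P$, the pairs $(\hat P,\hat R)$, $(P_*,\hat R)$ and $(\hat P,R_*)$ are admissible and have the same $B$-orthogonal coarse-grid correction, so all three attain the minimum.
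\end{theorem}

\begin{proof}
Let $X=S^{\nu_1}$ and $Y=(S^+)^{\nu_2}$, and choose $x_i$ as in the following table. The last two columns are read off from \eqref{eq:svd}.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
(\nu_1,\nu_2)&x_i&Xx_i&YXx_i\\ \hline
(1,0)&u_i&s_iv_i&s_iv_i\\
(0,1)&v_i&v_i&s_iu_i\\
(1,1)&u_i&s_iv_i&s_i^2u_i
\end{array}
\]
In every row Lemma~\ref{lem:key} applies with $\tau_i=s_i^{\nu_1+\nu_2}$ and $p_i=v_i$. This proves \eqref{eq:main}.

The second claim follows from $s_i=\norm{Su_i}_B\le\norm{S}_B$. Finally, $R_*^HA=\hat P^HB$ and $P_*^HB=\hat R^HA$ show that $\calN(R_*^HA)=\calR(\hat P)^{\perp_B}$ and $\calR(P_*)=\calN(\hat R^HA)^{\perp_B}$. Hence all three pairs are adapted to $v_1,\dots,v_n$.
\end{proof}

\begin{remark}\label{rem:exponent}
The statements of \cite[Theorems~4.1 and~4.4]{NabRoo} display the exponent $2$ in place of $\nu_1+\nu_2$, whereas their proofs arrive at $\nu_1+\nu_2$. The latter is correct. For example, $A=\frac12I$ and $M=B=I$ give $\mu_i=\frac34$ and $\norm{E_+^{1,0}(\hat P,\hat R)}_B^2=\frac14$.
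\end{remark}

For a $B$-normal smoother, a single basis of eigenvectors plays all three roles in Lemma~\ref{lem:key}.

\begin{theorem}\label{thm:normal}
Let $M^{-1}A$ be $B$-normal, and let $w_1,\dots,w_n$ be a $B$-orthonormal basis with $M^{-1}Aw_i=\lambda_iw_i$ and $\abs{1-\lambda_1}\ge\dots\ge\abs{1-\lambda_n}$. Let $(P_\#,R_\#)$ be adapted to this basis. Then $\Pi_A(P_\#,R_\#)$ is $B$-orthogonal, and for all $\nu_1,\nu_2\ge0$ and every admissible pair $(P,R)$,
\[
\rho(\Es(P_\#,R_\#))=\norm{\Es(P_\#,R_\#)}_B=\abs{1-\lambda_{n_c+1}}^{\nu_1+\nu_2}\le\norm{\Es(P,R)}_B,
\]
where $\rho$ is the spectral radius and $0^0=1$. The same holds with $\Ep$ in place of $\Es$.
\end{theorem}

\begin{proof}
The correction is $B$-orthogonal because the basis is $B$-orthonormal. Apply Lemma~\ref{lem:key} with $X=S^{\nu_1}$, $Y=S^{\nu_2}$, $x_i=z_i=p_i=w_i$ and $\tau_i=(1-\lambda_i)^{\nu_1+\nu_2}$. The spectral radius can be read off from \eqref{eq:action}. Since $S$ is diagonal in a $B$-orthonormal basis, $S^+w_i=(1-\bar\lambda_i)w_i$. The same argument therefore applies with $Y=(S^+)^{\nu_2}$ and $\tau_i=(1-\lambda_i)^{\nu_1}(1-\bar\lambda_i)^{\nu_2}$.
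\end{proof}

\begin{remark}
Theorem~\ref{thm:normal} contains \cite[Theorems~4.8 and~4.10]{NabRoo}, which are written in coordinates. There $V_r$ and $V_l$ are nonsingular matrices with $AV_r=MV_r\Lambda$ and $V_l^HA=\Lambda V_l^HM$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, and their first $n_c$ columns span $\calR(P_\#)$ and $\calR(R_\#)$, respectively. The norm is given by $B=(V_rDV_r^H)^{-1}$, where $D$ is HPD, commutes with $\Lambda$, and is block diagonal for the splitting $n=n_c+(n-n_c)$.

The matrix $V_l^HAV_r$ commutes with $\Lambda$, so it is block diagonal for the same splitting unless an eigenvalue occurs in both blocks. In that case block diagonality is a condition on the choice of $V_l$. It is part of the setting of \cite{NabRoo}, where $V_l^HAV_r$ is taken to be diagonal. Thus $\calN(R_\#^HA)$ is spanned by the last $n-n_c$ columns of $V_r$. Now $W=V_rD^{1/2}$ satisfies $W^HBW=I$ and $M^{-1}AW=W\Lambda$, and $(P_\#,R_\#)$ is adapted to its columns.
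\end{remark}

The equality case of Lemma~\ref{lem:key} can always be arranged. This gives the minimum with no restriction on the smoother or on the number of steps.

\begin{theorem}\label{thm:general}
For all $X,Y\in\Cnn$,
\[
\min_{(P,R)\text{ admissible}}\norm{Y(I-\Pi_A(P,R))X}_B=\sigma_{n_c+1}(YX).
\]
In particular, for all $\nu_1,\nu_2\ge0$, the minima of $\norm{\Ep}_B$ and $\norm{\Es}_B$ over all admissible pairs are $\sigma_{n_c+1}((S^+)^{\nu_2}S^{\nu_1})$ and $\sigma_{n_c+1}(S^{\nu_1+\nu_2})$, respectively.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:svd} there are $B$-orthonormal bases with $YXx_i=\sigma_i(YX)z_i$. The $x_i$ with $\sigma_i(YX)=0$ form a $B$-orthonormal basis of $\calN(YX)$ and may be replaced by any other such basis. Since $\calN(X)\subseteq\calN(YX)$, we may assume that a subset of them spans $\calN(X)$. The nonzero vectors among the $Xx_i$ are then linearly independent. Put $p_i=Xx_i$ for these indices, and choose the remaining $p_i$ so as to obtain a basis of $\C^n$. Lemma~\ref{lem:key} gives the lower bound for every admissible pair, and equality for a pair adapted to this basis.
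\end{proof}

\subsection{A remark on compatibility}

The optimal pairs in Theorems~\ref{thm:main} and~\ref{thm:normal} are compatible because the vectors $p_i$ can be chosen $B$-orthonormal. In the generality of Theorem~\ref{thm:general} it can happen that no compatible pair is optimal, even if $\norm{S}_B<1$.

\begin{example}
Let $n=2$, $n_c=1$, $M=B=I$ and
\[
A=\frac12\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad\text{so that}\qquad
S=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
S^2=\frac14\begin{bmatrix}1&2\\0&1\end{bmatrix}.
\]
Then $\norm{S}_2=(1+\sqrt5)/4<1$, and by Theorem~\ref{thm:general} the minimum of $\norm{E^{1,1}}_2$ is $\sigma_2(S^2)=(\sqrt2-1)/4<1/8$.

For a compatible pair we have $I-\Pi_A(P,R)=qq^H$ with a unit vector $q=(q_1,q_2)^T$, and so $\norm{E^{1,1}}_2=\norm{Sq}_2\norm{S^Hq}_2$. Put $t=\operatorname{Re}(q_1\bar q_2)$. Since $\abs{t}\le\abs{q_1q_2}\le\frac12$,
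\[
16\,\norm{E^{1,1}}_2^2=(1+2t+\abs{q_2}^2)(1+2t+\abs{q_1}^2)\ge2+6t+5t^2\ge\tfrac14.
\]
Every compatible pair therefore has $\norm{E^{1,1}}_2\ge1/8$ and fails to be optimal.
\end{example}

\section{Conclusions}

The optimality theorems of Nabben and Rooch follow from one dimension count, carried out in a basis of $B$-singular vectors of the product of the smoothing steps. The proof needs no min-max principle, no characterization of $B$-orthogonal projections and no inverse of the smoothing iteration. For at most one pre-smoothing and one adjoint post-smoothing step, and for $B$-normal smoothers with any number of steps, it recovers their compatible transfer operators. For arbitrary smoothing the minimal error norm is still the $(n_c+1)$st $B$-singular value of that product, but attaining it may require an oblique coarse-grid correction.

\end{document}
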